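# From Gaussian Elimination to the Extended Morse and Feedback Canonical Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek established an extended Morse canonical form (**EMCF**) for linear control systems with two kinds of inputs, and deduced from it the feedback canonical form (**FBCF**) of linear differential-algebraic control systems. We give a short, self-contained proof of both results. First, we allow only triangular changes of inputs and outputs. Under this restriction, deleting a pivot row and column of the system matrix leaves a problem of the same kind, and one induction reduces the matrix to a square block and a partial permutation matrix. Then we read both forms from the graph of that matrix. Finally, a dimension count shows that their indices are unique. No regularity, controllability or rank assumption is needed.

## 1. Introduction

We study linear time-invariant differential-algebraic control systems (DACSs)

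$$\Delta^u:\quad E\dot x=Hx+Lu, \tag{1}$$

with $E,H\in\mathbb R^{l\times n}$ and $L\in\mathbb R^{l\times m}$, together with ordinary differential equation control systems (ODECSs)

$$\Lambda^{uv}:\quad \dot x=Ax+B^uu+B^vv,\qquad y=Cx+D^uu. \tag{2}$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the control, $v\in\mathbb R^s$ the vector of driving variables and $y\in\mathbb R^p$ the output.

ODECSs with one kind of input were classified by Brunovský [2] (controllable, without outputs), Morse [6] (with $D^u=0$) and Molinari [5]. The **FBCF** of (1) is due to Loiseau, Özçaldiran, Malabre and Karcanias [4]. Berger, Ilchmann and Trenn [1] construct a coarser quasi feedback form and refer to [4] for the existence of the full one. Chen and Respondek [3] proved that every system (2) has an **EMCF** (their Theorem 4.1). They showed that equivalence of DACSs corresponds to equivalence of the associated ODECSs (Theorem 2.9), and so obtained the **FBCF** (Theorem 4.4).

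Their construction passes through a triangular form and a block diagonal form. It uses invariant subspaces, Molinari's theory of prime systems, pole placement and five Sylvester equations, two of them constrained. It ends with the Brunovský form and a further induction that separates $u$ from $v$.

We prove the same three theorems, replacing this construction by one Gaussian elimination step and an induction (Proposition 3.2). The idea is to strengthen the distinction between $u$ and $v$ to a total order on the inputs. When the last input drives a state, we delete the equation of that state and regard the state as a new input, placed first. The order guarantees that every transformation of the smaller system extends to the original one.

The method has several precedents. Treating states as inputs of a smaller system is the mechanism of Van Dooren's staircase algorithm [8]; see Verdier [9] for an inductive reduction of pencils. Reducing part of a matrix and recognizing the rest as a similar problem is the method of matrix problems of Nazarova and Roiter, who also gave a short proof of Kronecker's theorem (see [7, Section 3]). Closest in method is Sergeichuk's reduction of chains and cycles of linear maps [7], which also uses block triangular transformations and transposition. For a system without states, Proposition 3.2 is the Bruhat decomposition of a rectangular matrix. Recovering indices from subspace sequences is standard (see [6] and [1, Proposition 3.5]), and we use the sequences of [3]. Our contribution is the formulation of Proposition 3.2, its one-pivot proof and its application to (1) and (2). No result of the cited works is used in the proofs.

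Section 2 recalls the two equivalences and Section 3 states the reduction. Section 4 gives the canonical forms and Section 5 an example. Proofs are collected in Section 6, followed by conclusions in Section 7. The Appendix defines the subspace sequences, which are needed only for uniqueness.

Throughout, $e_i$ is the $i$-th unit vector and $*$ is an arbitrary block. Matrices with no rows or no columns are allowed. A *partial permutation matrix* is a rectangular matrix of zeros and ones with at most one $1$ in each row and each column.

## 2. Explicitation and the two equivalences

The definitions in this section are those of [3]. The *system matrix* of (2) is

$$M=\begin{bmatrix}A&B^u&B^v\\ C&D^u&0\end{bmatrix}.$$

**Definition 2.1.** Two DACSs are *ex-fb-equivalent* if

$$\tilde E=QEP^{-1},\qquad [\tilde H\ \ \tilde L]=Q\,[H\ \ L]\begin{bmatrix}P^{-1}&0\\ *&G\end{bmatrix} \tag{3}$$

with $Q,P,G$ invertible. Two ODECSs with the same $n,m,s,p$ are *extended Morse equivalent* (EM-equivalent) if

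$$\tilde M=\begin{bmatrix}T_x&*\\0&T_y\end{bmatrix}M\begin{bmatrix}T_x^{-1}&0&0\\ *&T_u^{-1}&0\\ *&*&T_v^{-1}\end{bmatrix} \tag{4}$$

with $T_x,T_y,T_u,T_v$ invertible. The starred blocks represent feedback and output injection.

**Definition 2.2.** Given $\Delta^u$, choose an invertible $Q$ such that

$$QE=\begin{bmatrix}E_1\\0\end{bmatrix},\qquad QH=\begin{bmatrix}H_1\\H_2\end{bmatrix},\qquad QL=\begin{bmatrix}L_1\\L_2\end{bmatrix},$$

with $E_1$ of full row rank. Choose a right inverse $E_1^\dagger$ of $E_1$ and a matrix $B^v$ whose columns form a basis of $\ker E$. The ODECS with this $B^v$ and

$$A=E_1^\dagger H_1,\qquad B^u=E_1^\dagger L_1,\qquad C=H_2,\qquad D^u=L_2$$

is an *explicitation* of $\Delta^u$. We write $\Lambda^{uv}\in\mathbf{Expl}(\Delta^u)$.

**Theorem 2.3.** *Let $\Lambda^{uv}\in\mathbf{Expl}(\Delta^u)$ and $\tilde\Lambda^{\tilde u\tilde v}\in\mathbf{Expl}(\tilde\Delta^{\tilde u})$. The two DACSs are ex-fb-equivalent if and only if the two ODECSs are EM-equivalent.*

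The proof is in Section 6.1.

## 3. Triangular transformations and the reduced form

In this section all inputs are treated alike. A *system matrix of order $n$* is any matrix of size $(n+p)\times(n+r)$, with $p,r\ge0$. Its first $n$ rows and columns belong to states, its other rows to outputs and its other columns to inputs.

**Definition 3.1.** A *triangular transformation of order $n$* is a map $M\mapsto UMV$ with

$$U=\begin{bmatrix}T&*\\0&S\end{bmatrix},\qquad V=\begin{bmatrix}T^{-1}&0\\ *&G\end{bmatrix}, \tag{5}$$

where $T\in Gl(n,\mathbb R)$, $S$ is invertible and **upper triangular**, and $G$ is invertible and **lower triangular**. A system matrix of order $n$ is *reduced* if it equals $\operatorname{diag}(A_0,\Pi)$, where $A_0$ is square of size at most $n$ and $\Pi$ is a partial permutation matrix.

Triangular transformations form a group. They allow us to scale an output row and to add multiples of it to the rows above it. Likewise, we may scale an input column and add multiples of it to the columns on its left. Both notions in Definition 3.1 are preserved by transposition, since $(V^T,U^T)$ again has the form (5).

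**Proposition 3.2 (reduced form).** *Every system matrix of order $n$ can be made reduced by a triangular transformation of order $n$.*

The proof is in Section 6.2.

## 4. From the reduced form to the EMCF and the FBCF

A *chain of length $k\ge0$* is a system

$$\dot x_j=x_{j+1},\qquad 1\le j\le k, \tag{6}$$

with or without the output $y=x_1$. Its states are $x_1,\dots,x_k$. The symbol $x_{k+1}$ stands for a scalar control $u$, a scalar driving variable $v$, or $0$. Table 1 lists five types of chains. Its last column, needed for the **FBCF**, uses the matrices

$$K_k=[\,0\ \ I_{k-1}\,],\quad L_k=[\,I_{k-1}\ \ 0\,]\in\mathbb R^{(k-1)\times k},\qquad N_k=\begin{bmatrix}0&0\\I_{k-1}&0\end{bmatrix}\in\mathbb R^{k\times k}.$$

| Type | $x_{k+1}$ | Output | Length | DACS block |
|---|---|---|---|---|
| $cu$ | $u$ | no | $k\ge0$ | $(I_k,\,N_k^T,\,e_k)$; a zero column of $L$ if $k=0$ |
| $cv$ | $v$ | no | $k\ge0$ | $(L_k,\,K_k)$, for $k\ge1$ only |
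| $pu$ | $u$ | yes | $k\ge0$ | $(K_{k+1}^T,\,L_{k+1}^T,\,e_{k+1})$ |
| $pv$ | $v$ | yes | $k\ge1$ | $(N_k,\,I_k)$ |
| $o$ | $0$ | yes | $k\ge0$ | $(L_{k+1}^T,\,K_{k+1}^T)$ |

*Table 1. A triple denotes $(E,H,L)$. A pair denotes $(E,H)$ for a block without controls.*

**Theorem 4.1 (extended Morse canonical form).** *Every ODECS (2) is EM-equivalent to a direct sum of chains from Table 1 and one system $\dot x=A^{nn}x$ without inputs or outputs. The number of chains of each type and length, together with the similarity class of $A^{nn}$, is a complete invariant of EM-equivalence.*

**Remark 4.2.** With the summands in the order $cu,cv,nn,pu,pv,o$, this is the **EMCF** of [3]. The positive lengths of the five types are its indices $\epsilon_i,\bar\epsilon_i,\sigma_i,\bar\sigma_i,\eta_i$. Its integer $\delta$ counts the $pu$-chains of length zero, which read $y=u$. The other chains of length zero are unused inputs and zero outputs, which the display in [3] leaves implicit. They are absent exactly when the input columns of $M$ are independent and the output rows of $M$ are independent.

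**Theorem 4.3 (feedback canonical form).** *Every DACS (1) is ex-fb-equivalent to a direct sum of DACS blocks from Table 1 and one block $(I,A_\rho)$. The former are unique up to order, and $A_\rho$ is unique up to similarity. For any explicitation of the DACS, Table 1 matches these blocks one-to-one with the chains of its **EMCF**, and $A_\rho$ is similar to $A^{nn}$.*

In particular, $A^{nn}$ and $A_\rho$ may be taken in real Jordan form. The proofs, in Sections 6.3 and 6.4, give the following procedure.

**Algorithm 4.4 (construction of the FBCF).**

1. Form the system matrix of an explicitation, with the columns in the order $x,u,v$.
2. Reduce it by the recursion of Section 6.2.
3. Read off the chains and replace them according to Table 1.

## 5. Example

Take the DACS

$$\dot x_1=3x_1+x_2+x_3+u,\qquad \dot x_2=x_1+x_2+x_3,\qquad 0=x_1+x_2+x_3+u.$$

An explicitation adds $\dot x_3=v$ and takes the right-hand side of the constraint as $y$. The recursion produces system matrices of orders $3,2,2,1$:

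$$\left[\begin{array}{ccc|cc}3&1&1&1&0\\1&1&1&0&0\\0&0&0&0&\mathbf 1\\\hline1&1&1&1&0\end{array}\right]\to
\left[\begin{array}{cc|cc}3&1&1&1\\1&1&1&0\\\hline1&1&1&\mathbf 1\end{array}\right]\to
\left[\begin{array}{cc|c}2&0&0\\1&1&\mathbf 1\end{array}\right]\to
\left[\begin{array}{c|c}2&0\end{array}\right].$$

Each step clears the column of the bold pivot and then deletes the pivot row and column. The last matrix is reduced. Restoring and clearing the deleted rows in reverse order introduces

$$\tilde x_3=x_1+x_2+x_3,\qquad \tilde u=\tilde x_3+u,\qquad \tilde v=4x_1+2x_2+2x_3+u+v.$$

The **EMCF** has the three summands

$$(\dot x_2=\tilde x_3,\ \ \dot{\tilde x}_3=\tilde v),\qquad \dot x_1=2x_1,\qquad y=\tilde u.$$

Hence the **FBCF** is $\dot x_2=\tilde x_3$, $\dot x_1=2x_1$, $0=\tilde u$.

## 6. Proofs of the results

### 6.1. Proof of Theorem 2.3

Either equivalence forces the two DACSs to have the same sizes and $\operatorname{rank}E=\operatorname{rank}\tilde E$. Left multiplication preserves ex-fb-equivalence classes, so we may assume that $Q=I$ in both explicitations. Put

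$$J=\operatorname{diag}(E_1,I_p),\qquad M_0=\begin{bmatrix}A&B^u\\C&D^u\end{bmatrix},$$

so that $JM_0=[H\ \ L]$, and define $\tilde J,\tilde M_0$ likewise. Write the two outer factors in (4) as

$$U=\begin{bmatrix}T_x&X\\0&T_y\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}V_0&0\\Y&T_v^{-1}\end{bmatrix},\qquad\text{where } V_0=\begin{bmatrix}T_x^{-1}&0\\ *&T_u^{-1}\end{bmatrix}.$$

Then (4) reads

$$\tilde B^v=T_xB^vT_v^{-1},\qquad \tilde M_0=UM_0V_0+\begin{bmatrix}T_xB^v\\0\end{bmatrix}Y. \tag{7}$$

The first equation holds for some invertible $T_v$ exactly when $T_x\ker E_1=\ker\tilde E_1$, that is, when $\tilde E_1T_x=Q_1E_1$ for some invertible $Q_1$. In that case the columns of the matrix multiplying $Y$ span $\ker\tilde J$, and

$$\tilde JU=QJ,\qquad\text{where } Q=\begin{bmatrix}Q_1&\tilde E_1X\\0&T_y\end{bmatrix}.$$

So the second equation of (7) is solvable for $Y$ exactly when $\tilde J\tilde M_0=\tilde JUM_0V_0$, that is, when $[\tilde H\ \ \tilde L]=Q[H\ \ L]V_0$.

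The block $\tilde E_1X$ is arbitrary because $\tilde E_1$ is onto. Thus EM-equivalence amounts to (3) with $P=T_x$ and a block upper triangular $Q$. But every $Q$ in (3) is block upper triangular: its lower left block $Q_3$ satisfies $Q_3E_1=0$, and $E_1$ is onto. ∎

### 6.2. Proof of Proposition 3.2

We use induction on the number of rows plus the number of columns of $M$, for all orders at once. If $p=r=0$, then $M=A_0$ is reduced. Otherwise, after transposing if necessary, we may assume $r\ge1$. If the last column is zero, we reduce the rest of the matrix by induction and are done. So suppose it is nonzero.

*Pivot.* We can turn the last column into $e_i$ for some $i\ge n$. If its lowest nonzero entry lies in a row $i>n$, scale that row and use it to clear the entries above. Otherwise the column is supported in the first $n$ rows, and a suitable $T$ maps it to $e_n$; in this case put $i=n$.

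*Delete.* Let $M'$ be $M$ without row $i$ and without the last column. Give $M'$ the order $n'=n$ if $i>n$, and $n'=n-1$ if $i=n$. In the second case, column $n$ becomes the first input column. By induction there is a triangular transformation $(U',V')$ of order $n'$ such that $U'M'V'$ is reduced.

*Extend.* Put $V=\operatorname{diag}(V',1)$. Form $U$ from $U'$ by inserting a zero $i$-th column and then a new $i$-th row, chosen as follows.

If $i>n$, the new row is $e_i^T$.

If $i=n$, separate the first input in $V'$ from the others:

$$U'=\begin{bmatrix}T'&X\\0&S\end{bmatrix},\qquad V'=\begin{bmatrix}T'^{-1}&0&0\\ f&g&0\\ *&*&G'\end{bmatrix}.$$

Here $g$ is a nonzero scalar and $G'$ is lower triangular. Take

$$U=\begin{bmatrix}T'&0&X\\-g^{-1}fT'&g^{-1}&0\\0&0&S\end{bmatrix}.$$

The leading $n\times n$ blocks of $U$ and $V$ are then inverse to each other.

In both cases $(U,V)$ is a triangular transformation of order $n$, and $Ue_i=\gamma e_i$ with $\gamma\ne0$. Therefore the last column of $UMV$ is $\gamma e_i$, and deleting this column and row $i$ from $UMV$ leaves $U'M'V'$.

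*Clear.* Divide the last column by $\gamma$ and use it to clear the rest of row $i$. No other row changes. The result is $U'M'V'$ with one row and one column inserted, whose only nonzero entry is a $1$ where they meet. Since $i>n'$, the leading block $A_0$ is untouched, so the result is reduced. ∎

### 6.3. Proof of Theorem 4.1

*Existence.* With the inputs in the order $(u,v)$, every triangular transformation has the form (4). By Proposition 3.2 we may assume that $M=\operatorname{diag}(A_0,\Pi)$. Each equation belonging to $\Pi$ reads $\dot x_j=\xi$ or $y_j=\xi$, where $\xi$ is a single state, a single input or zero. No variable occurs on two right-hand sides.

Form a directed graph whose vertices are the inputs, the outputs and the states not belonging to $A_0$. For each equation with $\xi\ne0$, draw an arrow from $\xi$ to $x_j$ or $y_j$. At most one arrow enters each vertex and at most one leaves it. Hence every component is a directed cycle or a directed path, possibly a single vertex, and the system is the direct sum of $A_0$ and these components.

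Combine $A_0$ with all components consisting only of states, and call the result $A^{nn}$. No arrow enters an input or leaves an output. Each remaining component is therefore a path that starts at an input, ends at an output, or does both. Such a path is a chain (6). The chain $y=v$ cannot occur, because (4) preserves the zero block of $M$. So all the chains are in Table 1. Permuting the coordinates within each of $x,u,v,y$ is of the form (4) and puts the summands in order.

*Uniqueness.* We use the subspaces $\mathcal V_i,\mathcal W_i,\hat{\mathcal W}_i$ and the relation $\mathcal R$ of the Appendix. They are transported by $T_x$ under (4) and can be computed summand by summand.

On a chain of length $k$, let $Z_j$ be the span of the last $\min(j,k)$ unit vectors. If the chain has an input, (6) gives $\mathcal RZ_j=Z_{j+1}$ for all $j\ge0$. We obtain:

- On a chain driven by $u$, $\mathcal W_i=Z_i$ and $\hat{\mathcal W}_i=Z_{i-1}$.
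- On a chain driven by $v$, $\mathcal W_i=\hat{\mathcal W}_i=Z_i$.
- On a summand without input, $\mathcal W_i=\hat{\mathcal W}_i=0$.
- On a chain with output, $\mathcal V_i=\{x: x_1=\dots=x_{\min(i,k)}=0\}$. On a summand without output, $\mathcal V_i$ is the whole state space.

In particular, $\mathcal V^*$ is the state space of the summands $cu$, $cv$ and $nn$. For $i\ge1$, let $\nu_i^\tau$ be the number of chains of type $\tau$ and length at least $i$. Then

$$\begin{aligned}
\nu_i^{cu}&=\dim(\mathcal W_i\cap\mathcal V^*)-\dim(\hat{\mathcal W}_i\cap\mathcal V^*),\\
\nu_i^{cv}&=\dim(\hat{\mathcal W}_i\cap\mathcal V^*)-\dim(\mathcal W_{i-1}\cap\mathcal V^*),\\
\nu_i^{cu}+\nu_i^{pu}&=\dim\mathcal W_i-\dim\hat{\mathcal W}_i,\\
\nu_i^{cv}+\nu_i^{pv}&=\dim\hat{\mathcal W}_i-\dim\mathcal W_{i-1},\\
\nu_i^{pu}+\nu_i^{pv}+\nu_i^{o}&=\dim\mathcal V_{i-1}-\dim\mathcal V_i.
\end{aligned}$$

These equations determine the chains of positive length. The number of $pu$-chains of length zero is $\operatorname{rank}D^u$, which (4) preserves. The numbers of $cu$-, $cv$- and $o$-chains of length zero then follow from $m$, $s$ and $p$.

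Finally, pass to the quotient $\mathcal V^*/(\mathcal V^*\cap\mathcal W^*)$ in both components of $\mathcal R\cap(\mathcal V^*\times\mathcal V^*)$. The result is the graph of $A^{nn}$, so the similarity class of $A^{nn}$ is invariant. Conversely, two direct sums with the same chains and similar matrices $A^{nn}$ differ only by changes of coordinates. ∎

### 6.4. Proof of Theorem 4.3

Take any $\Lambda^{uv}\in\mathbf{Expl}(\Delta^u)$ and let $\Lambda_c$ be its **EMCF**. Since $B^v$ has independent columns, $\Lambda_c$ has no $cv$-chain of length zero.

Form a DACS $\Delta_c$ from $\Lambda_c$ by setting $y=0$ and dropping the equation $\dot x_k=v$ from each chain driven by $v$. Then $\Lambda_c\in\mathbf{Expl}(\Delta_c)$. Indeed, take for $E_1$ the rows of $I_n$ belonging to the retained differential equations, and put $E_1^\dagger=E_1^T$. The remaining unit vectors are the columns of the matrix $B^v$ of $\Lambda_c$, and they form a basis of $\ker E_1$. By Theorem 2.3, $\Delta^u$ is ex-fb-equivalent to $\Delta_c$.

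In each chain with output, write the constraint $0=x_1$ first. For type $o$, then reverse the order of both the equations and the states. Each chain now gives exactly its DACS block in Table 1, and the remaining summand is $(I,A^{nn})$. This proves existence and the stated correspondence.

Every direct sum of DACS blocks as in the theorem arises in this way from the corresponding **EMCF**. If two such sums are ex-fb-equivalent, their **EMCF**s are EM-equivalent by Theorem 2.3. Uniqueness now follows from Theorem 4.1. ∎

## 7. Conclusion

Once inputs and outputs are totally ordered, the classification of linear control systems is stable under deleting a pivot row and column. One induction then produces all the blocks of the **EMCF** together and keeps controls separate from driving variables. The **FBCF** follows by explicitation. The Morse–Molinari form ($s=0$), the Brunovský form ($s=p=0$) and the Kronecker form ($m=0$ in Theorem 4.3) are special cases. Apart from the optional real Jordan form of $A^{nn}$, all steps use only field operations, so the classification of the matrices holds over any field.

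## Appendix

For an ODECS (2) with system matrix $M$, define the linear relation

$$\mathcal R=\left\{(x,x')\in\mathbb R^n\times\mathbb R^n:\ M\begin{bmatrix}x\\w\end{bmatrix}=\begin{bmatrix}x'\\0\end{bmatrix}\text{ for some }w\in\mathbb R^{m+s}\right\}.$$

For a subspace $Z\subseteq\mathbb R^n$, put

$$\mathcal RZ=\{x':(x,x')\in\mathcal R\text{ for some }x\in Z\},\qquad \mathcal R^{-1}Z=\{x:(x,x')\in\mathcal R\text{ for some }x'\in Z\}.$$

The three sequences are

$$\begin{aligned}
\mathcal V_0&=\mathbb R^n,&\mathcal V_{i+1}&=\mathcal R^{-1}\mathcal V_i,\\
\mathcal W_0&=0,&\mathcal W_{i+1}&=\mathcal R\mathcal W_i,\\
\hat{\mathcal W}_1&=\operatorname{Im}B^v,&\hat{\mathcal W}_{i+1}&=\mathcal R\hat{\mathcal W}_i.
\end{aligned}$$

We write $\mathcal V^*=\mathcal V_n$ and $\mathcal W^*=\mathcal W_n$.

The left factor in (4) sends $(x',0)$ to $(T_xx',0)$. The right factor sends $(T_xx,\tilde w)$ to $(x,w)$, where $w$ runs over $\mathbb R^{m+s}$ as $\tilde w$ does. Hence $\tilde{\mathcal R}=(T_x\times T_x)\mathcal R$. Also $\operatorname{Im}\tilde B^v=T_x\operatorname{Im}B^v$. By induction, $T_x$ maps each subspace above onto its counterpart for the transformed system.
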